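\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Two Chernoff Orders Force Convex-Order Optimality: A Quantitative Converse to the Huber--Strassen Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pair of distributions can maximize every Chernoff functional over two convex uncertainty classes and still fail to be least favorable. This paper shows that the separation disappears once the alternative is allowed to vary. Fix any two Chernoff orders. If, against each simple alternative, one member of a convex compact class maximizes both functionals, then the class is generated by a 2-alternating capacity, and exact finite-sample minimax robust tests exist. The implication is stable, with constants independent of the class and of the sample space: agreement of the two orders within $\eta$ yields a pair that is least favorable for all priors within $O(\sqrt\eta\log(1/\eta))$ per observation. The exponent $1/2$ is optimal. The proof uses a polarization martingale to turn power functions into indicators. As an application, the $f$-divergence balls that admit least favorable distributions are classified. Among finite generators that are strictly convex at $1$, only total variation remains.
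\end{abstract}

\begin{IEEEkeywords}
Chernoff functional, least favorable distributions, 2-alternating capacity, $f$-divergence, polarization, minimax robustness.
\end{IEEEkeywords}

\section{Introduction}

A robust test between uncertainty classes $\G_0$ and $\G_1$ is usually designed by selecting one pair of distributions and using its likelihood ratio. The pair can be selected in two ways. The asymptotic method maximizes a Chernoff functional \cite{chernoff}
\[
D_u(G_0,G_1)=\int g_1^u g_0^{1-u}\,d\mu,\qquad u\in(0,1),
\]
where the order $u$ selects a point on the trade-off curve of the error exponents. This method applies to general convex classes \cite{gulAMR,vera}, but its solution may move with $u$. The finite-sample method asks for least favorable distributions (LFDs), which are the hardest pair for all priors and sample sizes at once. Their likelihood ratio is minimal in the convex order.

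LFDs exist for contamination and total variation neighborhoods \cite{huber}, for band models \cite{kassam}, and more generally for classes generated by 2-alternating capacities \cite{hs}. For Kullback--Leibler and related neighborhoods they generally do not \cite{levy,gulzoubir,fauss}. G\"ul \cite{gulFMR} showed that the asymptotic method, when its solution is unique, finds the LFDs if they exist. In \cite{gulSep} he then gave a three-point example in which one pair maximizes every $D_u$ although no LFDs exist, and asked when Chernoff optimality implies convex-order optimality.

The present paper answers this question for uncertainty classes, that is, with the alternative left free. Two orders suffice. If a class has a common maximizer of $D_u$ and $D_v$ against every simple alternative, for one choice of $u\ne v$, then it is a Huber--Strassen class. If the maximizers agree only up to a loss $\eta$, then the Huber--Strassen property holds up to $C\sqrt\eta\log(2+1/\eta)$. The sample space is any Polish space, the class need not be dominated, and $C$ depends on neither. Only alternatives whose likelihood ratio to some member of the class is close to $1$ are needed.

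The closest earlier results are the converses of Huber and Strassen \cite[Sec.~7]{hs} and Bednarski \cite{bed82}, which derive the capacity property from the existence of exact LFDs. On finite spaces, Huber--Strassen classes are submodular base polytopes \cite{fujishige}, and Schoot Uiterkamp \cite{schoot} characterized these by the existence of common minimizers for all weighted separable convex objectives. These results assume optimality for the whole convex cone, and assume it exactly. Here two power functions replace the cone, and the hypothesis may be approximate. A related rigidity is known in information geometry: a smooth model on a finite set that is an $\alpha$-family for two values of $\alpha$ is equivalent to a simplex \cite{nagaoka}.

The obstruction in \cite{gulSep} is that positive combinations of powers form a small cone. Varying the alternative allows functions built from powers to be \emph{composed}. Random compositions converge to indicators exponentially fast, as in the channel polarization of Ar\i kan \cite{arikan}, and indicators determine the capacity.

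\section{Preliminaries}

Let $\Omega$ be a Polish space. A \emph{class} is a nonempty, convex, weakly compact set of Borel probability measures on $\Omega$. Lower-case letters denote densities with respect to any measure $\mu$ dominating the distributions in the formula at hand. Write $G[\phi]=\int\phi\,dG$, and let $\mathcal C$ be the set of continuous functions $\Omega\to[0,1]$.

Two standard facts are used. First, $f$-divergences are jointly convex and weakly lower semicontinuous \cite{lv}. Second, by the minimax theorem \cite{fan}, $\max_x\inf_y=\inf_y\max_x$ for a function that is concave and upper semicontinuous in $x$ on a compact convex set and convex in $y$ on a convex set.

\subsection{Chernoff functionals and the Chernoff gap}

Fix $0<u<v<1$ and $K>1$. For a class $\G$ and $w\in(0,1)$, let
\[
r_w(G,Q)=\max_{G'\in\G}D_w(G',Q)-D_w(G,Q).
\]
Let $\mathcal Q_K$ be the set of probability measures $Q$ such that $G/K\le Q\le KG$ for some $G\in\G$.

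\begin{definition}
The \emph{Chernoff gap} of $\G$ is
\[
\eta(\G)=\sup_{Q\in\mathcal Q_K}\ \min_{G\in\G}\ \{r_u(G,Q)+r_v(G,Q)\}\in[0,2].
\]
\end{definition}

\subsection{Bayes risks and finite-sample regret}

For a prior $\pi\in[0,1]$, the Bayes risk is
\[
R_\pi(G_0,G_1)=\int\min\{\pi g_0,(1-\pi)g_1\}\,d\mu .
\]
It is concave and upper semicontinuous in the pair, $1$-Lipschitz in $\pi$, and at most $\min\{\pi,1-\pi\}$. Integrating the minimum pointwise gives
\begin{equation}\label{eq:mix}
D_w=w(1-w)\int_0^1R_\pi\,\pi^{w-2}(1-\pi)^{-1-w}\,d\pi .
\end{equation}
Let $R^*_\pi$ be the maximum of $R_\pi$ over $\G_0\times\G_1$. The minimax risk with $n$ observations is
\[
R^*_{\pi,n}=\inf_\delta\sup_{G_0\in\G_0,\,G_1\in\G_1}\{\pi G_0^n[\delta]+(1-\pi)G_1^n[1-\delta]\},
\]
where $\delta$ ranges over randomized tests.

\begin{definition}
The \emph{regret} of a pair $(\hat G_0,\hat G_1)\in\G_0\times\G_1$ is
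\[
e(\hat G_0,\hat G_1)=\max_{\pi}\{R^*_\pi-R_\pi(\hat G_0,\hat G_1)\}.
\]
\end{definition}

Regret zero is convex-order optimality. A small regret controls every sample size.

\begin{lemma}\label{lem:n}
For all $\pi$ and $n$, $\ 0\le R^*_{\pi,n}-R_\pi(\hat G_0^n,\hat G_1^n)\le n\,e(\hat G_0,\hat G_1)$.
\end{lemma}

\begin{proof}
The first inequality is immediate. By the minimax theorem applied to continuous tests, $R^*_{\pi,n}$ is at most the largest Bayes risk between a mixture of laws $G_0^n$ and a mixture of laws $G_1^n$. Under such a mixture, the conditional law of an observation given the earlier ones is a barycenter of members of $\G_j$, so it lies in $\G_j$.

Replace the observations one at a time, starting with the last, by independent draws from $\hat G_j$. At each replacement, condition on the other $n-1$ observations. The Bayes risk is then an average of single-sample Bayes risks at the posterior probability, so it drops by at most $e(\hat G_0,\hat G_1)$.
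\end{proof}

\subsection{Capacities}

The upper probability of $\G$ is $\Gb(A)=\sup_{G\in\G}G(A)$. The class is a \emph{Huber--Strassen class} if it contains every probability measure $G\le\Gb$ and $\Gb$ is 2-alternating:
\begin{equation}\label{eq:alt}
\Gb(A\cup B)+\Gb(A\cap B)\le\Gb(A)+\Gb(B)\quad\text{for all Borel }A,B.
\end{equation}
Singletons are examples.

\begin{theorem}[\cite{hs}]\label{thm:hs}
For two Huber--Strassen classes there are a pair $(\hat G_0,\hat G_1)$ and a version $\hat l$ of its likelihood ratio such that $\hat G_0(\hat l>t)=\Gb_0(\hat l>t)$ and $\hat G_1(\hat l\le t)=\Gb_1(\hat l\le t)$ for all $t$. The pair has regret zero, and its likelihood ratio tests are minimax for every sample size.
\end{theorem}

Such tests are called \emph{finite-sample minimax robust} (FMR). The question studied here is the following.
\begin{quote}
\emph{Can a class have a Chernoff solution that does not depend on the order, whatever the alternative, without being a Huber--Strassen class?}
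\end{quote}

\section{The capacity defect}

\subsection{Choquet integrals and upper expectations}

For $\phi\in\mathcal C$, let $\sigma(\phi)=\max_{G\in\G}G[\phi]$. The following quantity measures how far one member of $\G$ is from maximizing all level sets of $\phi$ together.

\begin{definition}
The \emph{capacity defect} of $\G$ is
\[
\gamma(\G)=\sup_{\phi\in\mathcal C}\Bigl\{\int_0^1\Gb(\phi>t)\,dt-\sigma(\phi)\Bigr\}\ge0 .
\]
\end{definition}

The next lemma is classical in substance; see \cite[Sec.~2]{hs} and \cite{schmeidler}.

\begin{lemma}\label{lem:zero}
$\G$ is a Huber--Strassen class if and only if $\gamma(\G)=0$. In that case $\G$ contains every probability measure bounded by $\Gb$ on open sets.
\end{lemma}

\begin{proof}
For a Huber--Strassen class, the upper expectation equals the Choquet integral \cite[Sec.~2]{hs}. Conversely, let $\gamma=0$. For closed $A,B$, take $\phi_k\downarrow1_A$ and $\psi_k\downarrow1_B$ in $\mathcal C$. The left side of \eqref{eq:alt} is at most
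\[
\int_0^2\Gb(\phi_k+\psi_k>t)\,dt=\sigma(\phi_k+\psi_k)\le\sigma(\phi_k)+\sigma(\psi_k),
\]
and the last sum tends to $\Gb(A)+\Gb(B)$ by compactness. Inner regularity extends \eqref{eq:alt} to Borel sets. If $G\le\Gb$ on open sets, then $G[\phi]\le\sigma(\phi)$ on $\mathcal C$, so $G\in\G$ by separation.
\end{proof}

\subsection{Implications for robust testing}

A small defect gives an approximate form of Theorem~\ref{thm:hs}.

\begin{theorem}\label{thm:forward}
Let $\G_0,\G_1$ be classes with capacity defects at most $\gamma$.
\begin{enumerate}
\item[\rm(i)] Some pair has regret at most $\gamma$.
\item[\rm(ii)] Every maximizer of $D_w$ over $\G_0\times\G_1$ has regret at most $C_w\gamma^{\min\{w,1-w\}/2}$.
\item[\rm(iii)] $\eta(\G_0)\le C_{u,v}\,\gamma^{\min\{u,1-v\}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $m$ be a positive continuous probability density on $[0,1]$, and put
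\[
\alpha(\tau)=\int_0^\tau\pi\,m(\pi)\,d\pi,\qquad\beta(\tau)=\int_\tau^1(1-\pi)\,m(\pi)\,d\pi .
\]
The function $g_0\alpha(\tau)+g_1\beta(\tau)$ is smallest at $\tau=g_1/(g_0+g_1)$. Approximating this choice by continuous functions gives
\[
\int R_\pi(G_0,G_1)\,m\,d\pi=\inf_{\tau\in\mathcal C}\{G_0[\alpha(\tau)]+G_1[\beta(\tau)]\}.
\]
The function $\beta\circ\alpha^{-1}$ is convex, since its slope is $-(1-\tau)/\tau$. The minimax theorem in the variable $\alpha(\tau)$ therefore yields
\[
\max_{\G_0\times\G_1}\int R_\pi\,m\,d\pi=\inf_{\tau\in\mathcal C}\{\sigma_0(\alpha(\tau))+\sigma_1(\beta(\tau))\}.
\]
Since $\alpha(1)+\beta(0)=1$, the definition of the defect bounds the last expression in braces from below by
\[
\int\{\pi\Gb_0(\tau>\pi)+(1-\pi)\Gb_1(\tau\le\pi)\}\,m\,d\pi-\gamma\ \ge\ \int R^*_\pi\,m\,d\pi-\gamma .
\]
Here $\Gb_1(\tau<\pi)$ was replaced by $\Gb_1(\tau\le\pi)$, which changes it for at most countably many $\pi$. A second use of the minimax theorem, now in $m$, gives one pair with $\int(R^*_\pi-R_\pi)\,m\,d\pi\le\gamma$ for all $m$. Continuity in $\pi$ proves (i).

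(ii) Let $E_w\ge\max D_w$ be the right side of \eqref{eq:mix} with $R^*_\pi$ in place of $R_\pi$. The pair in (i) has $R^*_\pi-R_\pi\le\min\{\gamma,\pi,1-\pi\}$, so it satisfies
\begin{equation}\label{eq:Ew}
E_w-D_w\le C'_w\gamma^{\min\{w,1-w\}}.
\end{equation}
Hence so does every maximizer of $D_w$. For a pair with regret $e$, the function $R^*_\pi-R_\pi$ is nonnegative, $2$-Lipschitz and zero at both endpoints. Its integral is thus at least $e^2/2$, and $E_w-D_w\ge w(1-w)e^2/2$.

(iii) Apply \eqref{eq:Ew} with $\G_1=\{Q\}$ and $w=u,v$.
\end{proof}

\section{The converse}

It remains to bound $\gamma$ by $\eta$. Throughout this section $\G$ is a class, $\eta=\eta(\G)$, and constants depend only on $u,v,K$.

\subsection{Construction}

Put $\kappa=(K^u+K^v-2)/2$. Define smooth increasing functions $\Lambda:[0,2]\to[1,K]$ and $h$ by
\begin{equation}\label{eq:Lambda}
\Lambda(x)^u+\Lambda(x)^v=2+\kappa x,\qquad h=\Lambda^v/\kappa .
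\end{equation}
Then $h'=1/(1+\frac uv\Lambda^{u-v})$, so $0<h'<1$ and $h''>0$. This strict convexity is where $u\ne v$ is used. On $[0,1]$, let
\[
\omega(x)=(1-x)h(0)+xh(1)-h(x).
\]
With $c_0=\frac12\min_{[0,1]}h''\in(0,\frac12)$,
\begin{equation}\label{eq:omega}
\omega(0)=\omega(1)=0,\qquad|\omega'|\le1,\qquad\omega(x)\ge c_0\,x(1-x).
\end{equation}

If $G$ attains $\sigma(\phi)$, it maximizes a positive combination of $D_u$ and $D_v$ against the alternative proportional to $\Lambda(\phi)G$. This alternative, however, carries no information about members of $\G$ that are singular to $G$. A small perturbation of $\phi$, in the spirit of Br\o ndsted and Rockafellar \cite{br}, removes the difficulty.

\begin{lemma}\label{lem:barrier}
Let $\phi\in\mathcal C$, $\eps>0$, and let $M$ be a probability measure. There are $G\in\G$ and a Borel function $\xi:\Omega\to[0,1]$ such that:
\begin{enumerate}
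\item[\rm(a)] $G[\xi]\le\eps$, and $\eps\,dM=\xi\,dG$ on $\{\xi<1\}$;
\item[\rm(b)] every $G'\in\G$ satisfies $G'[\phi+\xi]\le G[\phi+\xi]$, after $\xi$ is set to zero on a $(G+M)$-null set that may depend on $G'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j(y)=y$ for $y\le1$ and $j(y)=1+\log y$ for $y\ge1$. Write $G^M$ for the part of $G$ that is absolutely continuous with respect to $M$, and put $y_G=\eps^{-1}dG^M/dM$. Up to a constant, $-M[j(y_G)]$ is an $f$-divergence with $f'(\infty)=0$. Hence
\[
G\mapsto G[\phi]+\eps M[j(y_G)]
\]
is finite and upper semicontinuous. Let $G$ maximize it over $\G$.

Let $N$ be an $M$-null set carrying $G-G^M$. Put $\xi=0$ on $N$ and $\xi=j'(y_G)=\min\{1,1/y_G\}$ elsewhere. Then $\xi\,dG=\eps\min\{y_G,1\}\,dM$, which gives (a).

Since $j$ is $C^1$ and Lipschitz, the objective can be differentiated along the segment from $G$ to $G'$. This gives
\[
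G'[\phi]+G'^M[\xi]\le G[\phi]+G^M[\xi]=G[\phi+\xi].
\]
If $N'$ is an $M$-null set carrying $G'-G'^M$, then $N'\setminus N$ is $(G+M)$-null. Setting $\xi=0$ there gives (b).
\end{proof}

\subsection{From two Chernoff orders to a midpoint inequality}

Call $H\in\G$ \emph{$\eps$-optimal} for $\phi$ if $H[\phi]\ge\sigma(\phi)-\eps$.

\begin{lemma}\label{lem:transfer}
There is a constant $C_1\ge1$ such that, whenever $\eps>0$ and $G_+,G_-$ are $\eps$-optimal for $\phi\in\mathcal C$,
\[
\bigl|(G_+-G_-)[\omega(\phi)]\bigr|\le C_1(\eps+\sqrt\eta).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:barrier} with $M=(G_++G_-)/2$. Then $G[\phi+\xi]\le\sigma(\phi)+\eps$. By (b) and $\eps$-optimality, each $H\in\{G_+,G_-\}$ satisfies
\begin{equation}\label{eq:xi}
H[\xi]\le2\eps,\qquad(G-H)[\phi+\xi]\le2\eps .
\end{equation}

\emph{The alternative.} Put $\lambda=\Lambda(\phi+\xi)$, $Z=G[\lambda]\in[1,K]$ and $dQ=\lambda\,dG/Z$. Then $Q\in\mathcal Q_K$. Let $a_w=Z^w/(1-w)$. If $y$ is the density of the part of $G'\in\G$ that is absolutely continuous with respect to $G$, then
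\begin{equation}\label{eq:diff}
a_w\{D_w(G',Q)-D_w(G,Q)\}=\int\lambda^w\,\frac{y^{1-w}-1}{1-w}\,dG .
\end{equation}
The fraction is at most $y-1$. Summing over $w\in\{u,v\}$ and using \eqref{eq:Lambda}, $y\,dG\le dG'$ and (b), the total is at most
\[
\int\{2+\kappa(\phi+\xi)\}(y-1)\,dG\le\kappa\,(G'-G)[\phi+\xi]\le0 .
\]
Thus $G$ minimizes $a_ur_u(\cdot,Q)+a_vr_v(\cdot,Q)$ over $\G$. Both weights are at most $K/(1-v)$, so
\begin{equation}\label{eq:r}
a_w\,r_w(G,Q)\le\frac{K\eta}{1-v},\qquad w\in\{u,v\}.
\end{equation}

\emph{Moving from $G$ toward $H$.} Let $H\in\{G_+,G_-\}$ and $B=\{\xi<1\}$. Since $H\le2M$, (a) shows that $1_B\,dH=z\,dG$ with $z\le2\xi/\eps$. By \eqref{eq:xi},
\[
G[z^2]\le\frac2\eps H[\xi]\le4,\qquad G[(z-1)^2]\le5,\qquad H(B^c)\le2\eps .
\]
For $0<s\le\frac12$, the mixture $G'=(1-s)G+sH$ has $y\ge1+s(z-1)$. Taylor's theorem gives
\[
\frac{(1+x)^{1-w}-1}{1-w}\ge x-2x^2\qquad(x\ge-\tfrac12).
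\]
Inserting these bounds in \eqref{eq:diff} and using \eqref{eq:r} yields
\[
\frac{K\eta}{1-v}\ge s\{(H-G)[\lambda^w]-2K\eps\}-10Ks^2 .
\]
Take $s=\sqrt\eta/3$, or let $s\to0$ if $\eta=0$. Then, for a constant $C_2$,
\begin{equation}\label{eq:one}
(H-G)[\lambda^w]\le\Delta:=C_2(\eps+\sqrt\eta),\qquad w\in\{u,v\}.
\end{equation}

\emph{Combining the two orders.} With $(H,w)=(G_+,v)$, \eqref{eq:one} reads $(G_+-G)[\lambda^v]\le\Delta$. With $(H,w)=(G_-,u)$, the identity $\lambda^u=2+\kappa(\phi+\xi)-\lambda^v$ and \eqref{eq:xi} give $(G-G_-)[\lambda^v]\le\Delta+2\kappa\eps$. Adding and dividing by $\kappa$,
\[
(G_+-G_-)[h(\phi+\xi)]\le2\Delta/\kappa+2\eps .
\]
Since $h(\phi)\le h(\phi+\xi)\le h(\phi)+\xi$, it follows that $(G_+-G_-)[h(\phi)]\le2\Delta/\kappa+4\eps$. The roles of $G_+$ and $G_-$ can be exchanged, and $|(G_+-G_-)[\phi]|\le\eps$. The claim follows from the definition of $\omega$.
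\end{proof}

Put $\ell=1/(2C_1)$ and
\[
T_\pm(x)=x\pm\ell\,\omega(x).
\]
By \eqref{eq:omega}, both maps are increasing homeomorphisms of $[0,1]$. In particular they map $\mathcal C$ into itself by composition.

\begin{lemma}\label{lem:mid}
For every $\phi\in\mathcal C$, $\ \sigma(T_+(\phi))+\sigma(T_-(\phi))\le2\sigma(\phi)+\sqrt\eta$.
\end{lemma}

\begin{proof}
Let $G_\pm$ attain $\sigma(T_\pm(\phi))$, let $G_*$ attain $\sigma(\phi)$, and put $X=(G_+-G_-)[\omega(\phi)]$. Comparing $G_\pm$ with $G_*$ gives
\begin{align*}
0\le\sigma(\phi)-G_+[\phi]&\le\ell\,(G_+-G_*)[\omega(\phi)],\\
0\le\sigma(\phi)-G_-[\phi]&\le\ell\,(G_*-G_-)[\omega(\phi)].
\end{align*}
The right sides sum to $\ell X$. Hence $X\ge0$ and both $G_\pm$ are $\ell X$-optimal for $\phi$. If $X>0$, Lemma~\ref{lem:transfer} gives $X\le X/2+C_1\sqrt\eta$. In either case $\ell X\le\sqrt\eta$. Finally,
\[
\sigma(T_+(\phi))+\sigma(T_-(\phi))=G_+[\phi]+G_-[\phi]+\ell X\le2\sigma(\phi)+\sqrt\eta .\qedhere
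\]
\end{proof}

\subsection{Polarization}

Let $S_0$ be the identity on $[0,1]$ and $S_{k+1}=T_\pm\circ S_k$, with independent fair signs. For each $x$, $S_k(x)$ is a martingale with mean $x$. The maps $x\pm x(1-x)$ would give the erasure process of polar coding \cite{arikan}. The potential $V(x)=\sqrt{x(1-x)}$ is borrowed from the analysis of that process \cite{hassani}.

\begin{lemma}\label{lem:polar}
Let $c=\ell c_0$ and $\rho=\sqrt{1-c^2/4}$. Then $\mathbb E\,V(S_k(x))\le\rho^k/2$ for all $x$ and $k$.
\end{lemma}

\begin{proof}
It suffices to show $V(T_+(x))+V(T_-(x))\le2\rho V(x)$. By concavity, $V(x+d)+V(x-d)$ is nonincreasing in $d\ge0$. By \eqref{eq:omega} it is therefore enough to take $d=cx(1-x)$. Then $V(x\pm d)=V(x)\sqrt{a\pm b}$, where $a=1-c^2x(1-x)$ and $b=c(1-2x)$, and
\[
\Bigl(\frac{\sqrt{a+b}+\sqrt{a-b}}2\Bigr)^2=\frac{a+\sqrt{a^2-b^2}}2\le a-\frac{b^2}4=1-\frac{c^2}4 .\qedhere
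\]
\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Fix $0<u<v<1$ and $K>1$. There is a constant $C=C(u,v,K)$ such that, on every Polish space, every class $\G$ with Chernoff gap at most $\eta$ satisfies
\begin{equation}\label{eq:main}
\gamma(\G)\le C\sqrt\eta\,\log(2+1/\eta),
\end{equation}
where the right side is $0$ for $\eta=0$. If $\G_0$ and $\G_1$ both have Chernoff gap at most $\eta$, then one pair $(\hat G_0,\hat G_1)$ satisfies
\[
R^*_{\pi,n}-R_\pi(\hat G_0^n,\hat G_1^n)\le C\,n\sqrt\eta\,\log(2+1/\eta)
\]
for all priors $\pi$ and all sample sizes $n$.
\end{theorem}

\begin{proof}
Fix $\phi\in\mathcal C$ and $k\ge1$. Applying Lemma~\ref{lem:mid} to $S_i(\phi)$ for $i=0,\dots,k-1$ gives
\begin{equation}\label{eq:up}
\mathbb E\,\sigma(S_k(\phi))\le\sigma(\phi)+k\sqrt\eta/2 .
\end{equation}

The function $t\mapsto\Gb(\phi>t)$ is nonincreasing, right-continuous and zero at $t=1$. It therefore equals $\nu((t,1])$ for a probability measure $\nu$ on $[0,1]$, and $\int x\,d\nu=\int_0^1\Gb(\phi>t)\,dt$. For $0<s<1$ and $0\le z\le1$,
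\[
(1-s)1_{\{z>1-s\}}\ge z-s-V(z)/\sqrt s .
\]
Since $S_k$ is an increasing homeomorphism,
\begin{align*}
\sigma(S_k(\phi))&\ge(1-s)\,\Gb\bigl(S_k(\phi)>1-s\bigr)=(1-s)\,\nu(S_k>1-s)\\
&\ge\int\bigl\{S_k-s-V(S_k)/\sqrt s\bigr\}\,d\nu .
\end{align*}
Take expectations, use $\mathbb E S_k(x)=x$ and Lemma~\ref{lem:polar}, and set $s=\rho^{2k/3}$. Comparison with \eqref{eq:up} gives
\[
\int_0^1\Gb(\phi>t)\,dt-\sigma(\phi)\le\tfrac k2\sqrt\eta+\tfrac32\rho^{2k/3}.
\]
If $\eta=0$, let $k\to\infty$. Otherwise take the least $k\ge1$ with $\rho^{2k/3}\le\sqrt\eta$. This proves \eqref{eq:main}. The second assertion follows from Theorem~\ref{thm:forward}(i) and Lemma~\ref{lem:n}.
\end{proof}

\begin{corollary}\label{cor:equiv}
For a class $\G$ and fixed $0<u<v<1$ and $K>1$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] For every $Q\in\mathcal Q_K$, the functionals $D_u(\cdot,Q)$ and $D_v(\cdot,Q)$ have a common maximizer in $\G$.
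\item[\rm(ii)] For every $Q$, one member of $\G$ maximizes $D_w(\cdot,Q)$ for all $w\in(0,1)$.
\item[\rm(iii)] For every $Q$, there are a sample size $n$ and a member of $\G$ that maximizes $R_\pi(G^n,Q^n)$ for all $\pi$.
\item[\rm(iv)] FMR tests exist between $\G$ and every Huber--Strassen class.
\item[\rm(v)] $\G$ is a Huber--Strassen class.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:hs} gives (v)$\Rightarrow$(iv). Taking singletons and $n=1$ gives (iv)$\Rightarrow$(iii). Formula \eqref{eq:mix} and $D_w(G^n,Q^n)=D_w(G,Q)^n$ give (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is trivial. Theorem~\ref{thm:main} and Lemma~\ref{lem:zero} give (i)$\Rightarrow$(v).
\end{proof}

\section{Sharpness of the square root}

The exponent $1/2$ cannot be improved, even on three points and even if all alternatives are admitted in the definition of $\eta$.

\begin{theorem}\label{thm:sharp}
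Let $\Omega=\{1,2,3\}$, $0<\theta\le1$, and $\G=\{g:\ g_1+(1+\theta)g_2\le\frac12\}$, where $g=(g_1,g_2,g_3)$ is a probability vector. For every $Q$, some $G\in\G$ has $r_u+r_v\le\theta^2/u$. Against $Q=(\frac12,\frac12,0)$, every $G\in\G$ has regret at least $\theta/20$. In particular,
\[
\gamma(\G)\ge\theta/20\ge\sqrt{u\,\eta(\G)}/20 .
\]
\end{theorem}

\begin{proof}
For the first claim, assume $Q\notin\G$, since otherwise $G=Q$ works. Let $\chi=(1,1+\theta,0)$ and $t=1/(2Q[\chi])<1$. Take $g=(tq_1,tq_2,1-tq_1-tq_2)$, so that $G[\chi]=\frac12$ and $L=q_3/g_3<1$. Put $\psi=L^w+(t^{-w}-L^w)\chi$. Then $G$ maximizes the mean of $\psi$ over $\G$, and the inequality of arithmetic and geometric means gives
\[
D_w(G',Q)\le(1-w)G[\psi]+wQ[\psi^{-(1-w)/w}]\qquad(G'\in\G).
\]
The contributions of the points $1$ and $3$ to the right side equal their contributions to $D_w(G,Q)$. At the point $2$, $\psi_2=t^{-w}(1+x)$ with $0\le x\le\theta$. Hence
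\[
r_w(G,Q)\le q_2t^{1-w}\bigl\{(1-w)(1+x)+w(1+x)^{-(1-w)/w}-1\bigr\}\le\frac{1-w}{2w}\,\theta^2 .
\]

Now let $Q=(\frac12,\frac12,0)$. The members $(\frac12,0,\frac12)$ and $(\frac16,\frac16,\frac23)$ of $\G$ show that $R^*_{1/2}\ge\frac14$ and $R^*_{3/4}\ge\frac14$. Every $G\in\G$ satisfies
\[
R_{1/2}(G,Q)\le\tfrac14-\tfrac12\theta g_2,\qquad R_{3/4}(G,Q)\le\tfrac18+\tfrac34g_2 .
\]
The first bound gives regret at least $\theta/20$ if $g_2\ge\frac1{10}$, and the second does so otherwise. Theorem~\ref{thm:forward}(i) transfers the bound to $\gamma$.
\end{proof}

\section{Divergence neighborhoods}

Let $\Omega$ be a compact metric space and $F$ an atomless nominal distribution. Let $f:[0,\infty)\to(-\infty,\infty]$ be convex, lower semicontinuous and finite near $1$, with $f(1)=0$. Denote the endpoints of its domain by $a<1<b\le\infty$. With $G=G^F+G^\perp$ the Lebesgue decomposition and $f'(\infty)=\lim_{x\to\infty}f(x)/x$, put
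\[
I_f(G\|F)=F\bigl[f(dG^F/dF)\bigr]+f'(\infty)G^\perp(\Omega),\qquad
\mathcal B_f(F,\eps)=\{G:I_f(G\|F)\le\eps\}.
\]
Each ball is a class. The ball and its Chernoff gap do not depend on the topology, so by Borel isomorphism the classification below also applies on $\mathbb R^d$.

Call a radius $\eps>0$ \emph{active} if $\eps<I_f(G\|F)<\infty$ for some $G$. Otherwise the ball is just the band $aF\le G\le bF$. Upper bounds involving $b$ are omitted when $b=\infty$.

\begin{theorem}\label{thm:balls}
Let $\eps$ be active. The ball $\mathcal B_f(F,\eps)$ satisfies the conditions of Corollary~\ref{cor:equiv} if and only if, for some $x_0\in(a,b)$, $f$ is affine on $(a,x_0]$ and on $[x_0,b)$. In that case the ball has the form
\begin{equation}\label{eq:ball}
\{G:\ aF\le G\le bF,\quad G(A)\le x_0F(A)+\eps'\ \text{ for all }A\}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} On its domain, $f$ is an affine function plus $\beta(x-x_0)_+$, with $\beta>0$ because $\eps$ is active. This gives \eqref{eq:ball} with $\eps'=\eps/\beta+(1-x_0)_+$. Equivalently, $G(A)\le\Gamma(F(A))$ for all nonempty $A$, where
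\[
\Gamma(p)=\min\{bp,\ x_0p+\eps',\ 1-a(1-p)\}
\]
is concave. This is a special capacity, and special capacities generate Huber--Strassen classes \cite{bed81}.

\emph{Necessity.} Take $\Omega=[0,1]$ with $F$ uniform, by Borel isomorphism. By Theorem~\ref{thm:main}, the ball has $\gamma=0$. For $0<p<1$, define
\[
d(p,y)=pf\Bigl(\frac yp\Bigr)+(1-p)f\Bigl(\frac{1-y}{1-p}\Bigr),\qquad
\Gamma(p)=\max\{y\le1:d(p,y)\le\eps\}.
\]
The function $\Gamma$ is concave, and $p\le\Gamma(p)\le\Gamma_{\max}(p):=\min\{bp,1-a(1-p)\}$. Jensen's inequality and two-valued densities show that $\Gb(A)=\Gamma(F(A))$ when $0<F(A)<1$.

Apply $\gamma=0$ to $\phi(x)=1-x$. Some $G^*$ in the ball has $G^*([0,p))=\Gamma(p)$ for almost all $p$, and hence for all $p\in(0,1)$ by continuity. Thus $G^*$ has the nonincreasing density $\Gamma'$ together with an atom of mass $\Gamma(0+)\ge0$ at $0$.

If $\Gamma=\Gamma_{\max}$ everywhere, then every $G$ with finite divergence is bounded by $\Gb$ on open sets. By Lemma~\ref{lem:zero} it lies in the ball, which is impossible for an active radius. Hence there is a point $p$ of differentiability of $\Gamma$ with $\Gamma(p)<\Gamma_{\max}(p)$. Put $x_0=\Gamma'(p)$. Since $d(p,\cdot)$ is continuous on $[p,\Gamma_{\max}(p))$,
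\[
d(p,\Gamma(p))=\eps\ge I_f(G^*\|F).
\]
Jensen's inequality is therefore an equality on both $[0,p)$ and $[p,1]$.

Equality on $[0,p)$ means that $f$ agrees with one supporting line at almost every value of $\Gamma'$ there. If $\Gamma(0+)>0$, it also means that $f'(\infty)$ is the slope of that line. So $f$ is affine between $x_0$ and $\lim_{t\to0}\Gamma(t)/t$. In the same way, $f$ is affine between $\lim_{t\to1}(1-\Gamma(t))/(1-t)$ and $x_0$.

For $1<x<b$, $d(t,xt)\to0$ as $t\to0$, so the first limit is $b$. For $a<x<1$, $d(t,1-x(1-t))\to0$ as $t\to1$, so the second limit is $a$. Finally $x_0\in(a,b)$, because an affine $f$ has no active radius.
\end{proof}

\begin{corollary}\label{cor:tv}
Let $f$ be finite on $(0,\infty)$ and not affine on any neighborhood of $1$. Suppose that, for all nominals $F_0,F_1$ and all radii $\eps_0,\eps_1>0$, one pair maximizes both $D_u$ and $D_v$ over $\mathcal B_f(F_0,\eps_0)\times\mathcal B_f(F_1,\eps_1)$. Then $I_f$ is a multiple of total variation. In particular, no other such divergence admits LFDs for all nominals and radii.
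\end{corollary}

\begin{proof}
As $\eps_1\to0$, the ball $\mathcal B_f(Q,\eps_1)$ shrinks to $Q$ in total variation. This follows from data processing, because the divergence between two-point distributions is lower semicontinuous on $[0,1]^2$ and positive off the diagonal. By H\"older's inequality, $|D_w(G,Q')-D_w(G,Q)|\le\|Q'-Q\|_1^w$. Hence every ball $\mathcal B_f(F,\eps_0)$ has Chernoff gap zero. Small radii are active, so Theorem~\ref{thm:balls} applies with $a=0$ and $b=\infty$. The kink must be at $x_0=1$, and $f$ is a multiple of $|x-1|$ plus an affine function.
\end{proof}

\section{Discussion}

\subsection{Implications for robust test design}

Theorem~\ref{thm:main} and Theorem~\ref{thm:forward}(iii) bound the Chernoff gap and the capacity defect by powers of each other, uniformly over all classes. If the gaps of both classes are small, Theorem~\ref{thm:forward}(ii) shows that every Chernoff maximizer is nearly least favorable. Asymptotic solutions are then valid finite-sample proxies, with an explicit error.

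This is consistent with the example of \cite{gulSep}, where all orders agree against one particular opposing distribution. The segment used there is not a Huber--Strassen class. By Corollary~\ref{cor:equiv}, for any two orders there is another opposing distribution against which they have different maximizers.

\subsection{Remaining problems}

Theorems~\ref{thm:main} and~\ref{thm:sharp} differ by a logarithm, which counts the polarization steps. Whether it can be removed is not settled here. It is also left open whether a small defect places a class near an exact Huber--Strassen class in total variation, uniformly in the sample space. Finally, the results concern classes with a free alternative. They do not characterize the individual pairs of classes for which fractional-moment dominance implies convex-order dominance.

\section{Conclusion}

For a convex compact uncertainty class, agreement of two Chernoff orders against all simple alternatives is equivalent to exact finite-sample minimax robustness against them, and both are equivalent to generation by a 2-alternating capacity. The equivalence is stable, with a dimension-free modulus whose exponent $1/2$ is optimal. The only $f$-divergence balls with this property around an atomless nominal are bands cut by at most one hinge constraint.

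\end{document}
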